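# Fair Mechanisms for Collaborative Federated Learning: Exactly When Data Splitting Can Be Deterred

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning platform would like to pay out its whole surplus, satisfy Shapley's axioms, and induce every agent to contribute all of its data under one identity. We determine when this is possible for heterogeneous data. Among families of learning problems with natural closure properties, exactly four maximal families admit such a mechanism: those in which the second differences of the value function have one sign, and those in which its third differences have one sign.

A platform that can only include or exclude whole participants can serve three of the four. The fourth contains sums of standard horizontal and vertical learning problems. We serve it with a new mechanism that uses one further action, training on a random half of a participant's data. No other subsampling rate works, and unrestricted access to individual samples adds no further family. Beyond these families, we determine the unavoidable gain from manipulation up to universal constants. Finally, if additivity is dropped, a single budget-balanced mechanism deters splitting and withholding for every monotone value function. These results answer the question of Qi and Zhu (2024) on fair mechanisms under synergy.

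## 1. Introduction

Federated learning (FL) lets organizations train a common model while their records stay in place (McMahan et al. 2017). The platform that coordinates the training must also divide its benefits. The division rule affects what is contributed, because an agent can hold data back or register its data under several accounts.

Qi and Zhu (2024) study these incentives in their multi-action collaborative federated learning (MCFL) framework, where surplus is a concave function of the number of samples. They show that a multi-action Shapley value (SV) pays out the whole surplus but leads each agent to open one account per sample. The marginal contribution (MC) mechanism prevents splitting but leaves surplus unpaid. They close by asking whether a fair mechanism can resist splitting when data are synergistic, as in vertical or hybrid FL.

Once samples differ, their number no longer determines their worth. Some samples replace one another, and others are useful only together. This leads to three questions. *(1) For which learning problems can a fair, budget-balanced mechanism induce full participation without splitting? (2) What must the platform be able to evaluate? (3) When no such mechanism exists, how much can agents gain?*

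### 1.1. Main Contributions and Outline

Our main result, Theorem 4.3, shows that the following list is complete. Here $\Delta^2$ and $\Delta^3$ are the second and third differences of the value function.

| Class | Condition | Mechanism | Actions evaluated per identity |
|---|---|---|---|
| Concave | $\Delta^2\le 0$ | $\psi^{1}$ | none, all |
| Convex | $\Delta^2\ge 0$ | $\psi^{0}$ | none, all |
| Imprudent | $\Delta^3\le 0$ | classical SV | none, all |
| Prudent | $\Delta^3\ge 0$ | $\psi^{1/2}$ | none, a random half, all |

If a domain of learning problems (Definition 3.2) lies in none of these classes, every mechanism satisfying the axioms can be manipulated, even if it sees all the data. If the domain lies only in the last class, coalition values do not suffice, but half-samples do. Thus one additional action serves every domain that complete information can serve.

The deterrence of splitting in the first three rows has close precedents, which we review in Section 2. The new parts of the classification are the completeness of the list and the mechanism in the last row. That mechanism converts third differences of the value function into second differences of an auxiliary game, using a symmetry that holds only at rate one half.

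Section 3 sets up the model. Section 4 gives the mechanisms and the classification, and shows that no other rate works. Section 5 gives matching bounds on the gain from manipulation and returns to system efficiency. Section 6 contains a numerical example. Section 7 drops additivity, which yields a mechanism for all monotone problems and another that resists copied data. Proofs are in the appendices.

## 2. Literature Review

**Splitting and Merging in Cooperative Games.** Haller (1994) and Segal (2003) study collusion under probabilistic and random-order values. Segal shows that third differences govern its profitability under SV, and the imprudent row above is a form of his observation. Vidal-Puga (2012) shows that merging is not harmful in convex games under the size-weighted Shapley value. This is essentially the splitting part of our convex row, and the concave row is its dual. Knudsen and Østerdal (2012) give possibility and impossibility results on particular classes of games. These papers start from a given rule or class. We identify all domains on which some fair rule works.

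**Multi-Action Values and Cost Sharing.** The MCFL Shapley value builds on Hsiao and Raghavan (1993). Sprumont (2005) characterizes the discrete Aumann–Shapley method by invariance to merging and splitting. That method is not monotone in an agent's own quantity (Moulin 1995). We only require that splitting not pay, which admits many more mechanisms, and we also allow withholding.

**False Names in Data Valuation.** Ohta et al. (2008) obtain anonymity-proofness by valuing skills in a known universe. Agarwal et al. (2019) and Han et al. (2020) resist replication by giving up budget balance. Lee et al. (2025) relate splitting to prudence of the learning curve. They also characterize the sum of sample-level Shapley values by invariance to regrouping, with the contributed data held fixed. Burnat and Davidson (2026) show that exact SV over reported identities is not false-name-proof, and recover robustness from evidence that links submissions. Our mechanisms use no such evidence, and our impossibility results cover all fair mechanisms.

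**Ingredients of the Mechanisms.** We use weighted random orders (Kalai and Samet 1987) and the Banzhaf value of a group (Marichal et al. 2007). The resulting order of evaluation resembles the symmetric splitting scheme of Strang (1968).

## 3. The MCFL Framework with Heterogeneous Data

### 3.1. Agent

A *valuation* is a nondecreasing function $f:2^U\to\mathbb R$ with $f(\emptyset)=0$, where $U$ is a finite set of samples. The number $f(T)$ is the surplus from training on $T$. A sample may be a record or, in vertical FL, a feature. The model of Qi and Zhu is the case $f(T)=v(|T|)$.

Agents are risk neutral and own disjoint sets of samples. A *profile* $P$ is a collection of disjoint nonempty subsets of $U$, called *identities*. We write $S$ for their union. An agent holding $A\in P$ may *deviate* by replacing $A$ with $r\ge0$ disjoint nonempty subsets $B_1,\dots,B_r$ of $A$. This covers splitting, withholding, leaving, and their combinations. As in Qi and Zhu, agents follow the training protocol on the data they have submitted.

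### 3.2. Platform

A *mechanism* on a family $\mathcal D$ of valuations specifies an expected payment $\psi_A(P,f)$ for every $f\in\mathcal D$, profile $P$, and identity $A\in P$. The *gain* from a deviation that produces the profile $P'$ is
$$\sum_{l=1}^r\psi_{B_l}(P',f)-\psi_A(P,f).$$
The mechanism is *truthful* if no deviation has positive gain. Contributing everything under one identity is then a dominant strategy.

A mechanism is *fair* if it satisfies the following axioms on $\mathcal D$.

**Axiom 1 (Null player).** If $f(T\cup A)=f(T)$ for all $T\subseteq S$, then $\psi_A(P,f)=0$.

**Axiom 2 (Symmetry).** Relabeling the samples in both $P$ and $f$ leaves the payments unchanged.

**Axiom 3 (Additivity).** $\psi(P,f+g)=\psi(P,f)+\psi(P,g)$.

**Axiom 4 (Efficiency/Budget balance).** $\sum_{A\in P}\psi_A(P,f)=f(S)$.

As in MCFL, payments may depend on sample counts. Axiom 2 gives equal pay to identities of equal size with interchangeable data.

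Mechanisms also differ in what they evaluate. For rates $\mathbf s=(s_A)_{A\in P}$, let $F(\mathbf s)$ be the expected value of $f$ when each sample of each identity $A$ is kept independently with probability $s_A$.

- A mechanism is *binary* if, for each $P$, its payments depend on $f$ only through the values of $F$ on $\{0,1\}^P$. These are the usual coalition values.
- It is a *$t$-sample* mechanism if its payments depend on $f$ only through the values of $F$ on $\{0,t,1\}^P$. We say *half-sample* when $t=1/2$.

A mechanism with no qualifier may use all of $f$.

### 3.3. Learning Problems

Write $\Delta_Bf(T)=f(T\cup B)-f(T)$. For $k=2,3$, define
$$\sigma_k^{\pm}(f)=\max\ \pm\,\Delta_{B_1}\cdots\Delta_{B_k}f(T),$$
where $B_1,\dots,B_k,T$ range over pairwise disjoint, possibly empty, subsets of $U$. All four numbers are nonnegative. The number $\sigma_2^+$ measures synergy, and $\sigma_2^-$ measures redundancy. The third differences record how the interaction of two datasets changes when a third is added.

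**Definition 3.1 (Four Classes).** A valuation is *concave* if $\sigma_2^+=0$, *convex* if $\sigma_2^-=0$, *imprudent* if $\sigma_3^+=0$, and *prudent* if $\sigma_3^-=0$.

The first two are the submodular and supermodular valuations. The term prudence is from Kimball (1990). Every difference telescopes into differences in single samples, so it suffices to check the signs of those.

The platform announces its mechanism before seeing the data. The mechanism must therefore work on a family of valuations.

**Definition 3.2 (Domain).** A *domain* is a nonempty family of valuations closed under the following operations.

- **(D1) Combining tasks:** taking nonnegative linear combinations on the same set of samples.
- **(D2) Relabeling and padding:** renaming samples, or adding samples that never affect the value.
- **(D3) Changing the baseline:** for disjoint $V,C\subseteq U$, passing to the valuation $T\mapsto f(C\cup T)-f(C)$ on $V$.
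- **(D4) Changing stand-alone values:** adding a *modular* function $T\mapsto\sum_{z\in T}c_z$, with real $c_z$, whenever the result is nondecreasing.

Operation (D1) matches Axiom 3: an additive mechanism that is truthful for two tasks is truthful for their sum. Operation (D3) allows some data to be public and other data to be absent. Operation (D4) says that the domain restricts only how samples interact. Each of the four classes is a domain. Closure is used only in our impossibility results.

**Example 1 (Horizontal FL).** Let sample $z$ have quality $a_z>0$, and let $f(T)=1-(1+\sum_{z\in T}a_z)^{-1/2}$. This is a heterogeneous version of the square-root learning curve in MCFL. It is concave and prudent, and with at least three samples it lies in neither other class.

**Example 2 (Vertical FL).** Let the features $X_z$ be independent, let $Y$ have finite variance, and let $f(T)=\operatorname{Var}\mathbb E[Y\mid X_T]$. The decomposition of Hoeffding (1948) gives $f(T)=\sum_{\emptyset\ne V\subseteq T}d_V$ with all $d_V\ge0$. Hence $f$ is convex and prudent. It is not concave if $d_V>0$ for some $|V|\ge2$.

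**Example 3 (Hybrid FL).** A platform that combines the two examples, with interacting features in the second, faces a domain that is prudent and lies in none of the other classes.

## 4. Mechanisms and Participation Equilibrium

### 4.1. Mechanisms

The classical SV orders the identities uniformly at random and pays each its marginal contribution to its predecessors. Our other mechanisms use an order that depends on size.

**Definition 4.1 (Random Ranking).** Give each sample an independent uniform label in $[0,1]$. The label of an identity is the smallest label among its samples. Identities with smaller labels *rank higher*. Let $L_A$ be the union of the identities ranked below $A$.

For fixed labels, no subset of $A$ has a smaller label than $A$. A deviation therefore cannot lift an agent above any other identity.

**Definition 4.2 (Baseline Shapley Mechanisms).** Fix $p\in\{0,\tfrac12,1\}$. Let $R$ contain each sample of $S$ independently with probability $p$, independently of the labels. For $L\subseteq S$, set
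$$b(L)=\mathbb E\big[f(R\cup L)-f(R\setminus L)\big].$$
The mechanism $\psi^p$ pays
$$\psi^p_A(P,f)=\mathbb E\big[b(A\cup L_A)-b(L_A)\big].$$

The number $b(L)$ is the marginal contribution of the group $L$ when the remaining data are present at rate $p$. The mechanism takes a weighted Shapley value of this game of marginal contributions.

For one draw of the labels and of $R$, the payment is
$$\Delta_{A\cap R}f\big(R\setminus(A\cup L_A)\big)+\Delta_{A\setminus R}f(R\cup L_A).\tag{1}$$
Under $\psi^{1/2}$, the identities thus add their random halves in order of rank, and then add their remaining halves in the reverse order. Each is paid its two increments. One draw takes at most $2|P|$ evaluations and balances the budget exactly.

### 4.2. Properties of the Mechanisms

**Proposition 4.1.** *SV, $\psi^0$, $\psi^{1/2}$ and $\psi^1$ are fair on all valuations and make nonnegative payments. The mechanism $\psi^{1/2}$ is half-sample, and the other three are binary.*

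**Theorem 4.2 (Robustness Against Splitting and Withholding).** *For every valuation $f$, a deviation with $r\ge1$ identities gains at most*

1. *$(r+1)\,\sigma_2^+(f)$ under $\psi^1$;*
2. *$(r+1)\,\sigma_2^-(f)$ under $\psi^0$;*
3. *$\tfrac{r-1}{2}\,\sigma_3^+(f)$ under SV;*
4. *$(r+1)\,\sigma_3^-(f)$ under $\psi^{1/2}$.*

*In particular, these mechanisms are truthful on the concave, convex, imprudent and prudent classes, respectively.*

For the last bound, the key fact is that a random half and its complement have the same distribution. This turns every second difference of $b$ into an average of third differences of $f$. A prudent valuation therefore produces a convex game $b$, in which losing rank is costly. Withholding changes the game $b$ itself and needs a separate argument. The proofs are in Appendix A.

### 4.3. When Data Splitting Can Be Deterred

We now state the main result.

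**Theorem 4.3 (Classification).** *Let $\mathcal D$ be a domain.*

*(i) A fair, truthful, binary mechanism exists on $\mathcal D$ if and only if $\mathcal D$ is contained in the concave class, the convex class, or the imprudent class.*

*(ii) The following are equivalent:*

- *a fair, truthful mechanism exists on $\mathcal D$;*
- *a fair, truthful, half-sample mechanism exists on $\mathcal D$;*
- *$\mathcal D$ is contained in one of the four classes.*

*None of the four classes contains another. The necessity statements hold without Axiom 2.*

The proof, in Appendix B, shows that a domain outside these classes contains an obstruction on three samples. For binary mechanisms, redundancy and synergy cancel in the coalition values, so the platform cannot see the interaction that makes splitting profitable. For general mechanisms, the obstruction is a sample that can replace a pair of others. The payment needed to prevent withholding in that task makes splitting profitable in a companion task.

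Theorem 4.3 answers the question of Qi and Zhu. Pure synergy, as in Example 2, can be handled with coalition values. The hybrid setting of Example 3 cannot, but half-samples handle it. If that setting also includes a task that succeeds with either one sample or a pair of others, no fair mechanism is truthful, whatever it observes.

The choice of one half is forced.

**Theorem 4.4 (Uniqueness of the Subsampling Rate).** *Let $t\in(0,1)$. A fair, truthful, $t$-sample mechanism exists on the prudent class if and only if $t=1/2$.*

## 5. Manipulation Gains and System Efficiency

### 5.1. The Unavoidable Gain

A valuation may satisfy a sign condition only approximately. Given nonnegative bounds $\epsilon=(\epsilon_2^+,\epsilon_2^-,\epsilon_3^+,\epsilon_3^-)$, consider all valuations with $\sigma_k^\pm(f)\le\epsilon_k^\pm$. The *manipulability* of a mechanism is the supremum, over these valuations and all profiles and deviations, of the gain divided by $\max\{r,1\}$.

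Let $\Gamma(\epsilon)$ be the infimum of manipulability over mechanisms that are fair on all valuations. Let $\Gamma_{\rm bin}(\epsilon)$ be the infimum over those that are also binary.

**Theorem 5.1 (Optimal Manipulability).** *Let $\mu_3=\min\{\epsilon_2^+,\epsilon_2^-,\epsilon_3^+\}$ and $\mu_4=\min\{\mu_3,\epsilon_3^-\}$. Then*
$$\frac{\mu_3}{12}\le\Gamma_{\rm bin}(\epsilon)\le2\mu_3,\qquad \frac{\mu_4}{18}\le\Gamma(\epsilon)\le2\mu_4.$$

The constants do not depend on the numbers of agents or samples. For every $\epsilon$, one of our four mechanisms is therefore within a constant factor of the best fair mechanism, including those that see all the data.

### 5.2. System Efficiency

Qi and Zhu define system efficiency as total payments minus $cN_{\rm sync}$. Here $c$ is the cost of a training round, and $N_{\rm sync}$ is the number of rounds needed under the equilibrium profile.

**Corollary 5.2.** *Let $f(T)=v(|T|)$, where $v$ is strictly increasing and strictly concave with $v(0)=0$, and suppose at least two agents hold data. Under $\psi^1$, the unique equilibrium has every agent contribute all its data under one identity.*

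This is the profile that MC induces, so the training cost is the same. Since $\psi^1$ also pays out the surplus that MC retains, its system efficiency is strictly higher for every $c$.

The corollary qualifies the impossibility statement in Section 4.3 of Qi and Zhu. That statement relies on uniqueness of the Hsiao–Raghavan value, whose characterization also prescribes how elementary games are divided among action levels. Axioms 1–4 do not impose that requirement.

## 6. Numerical Illustration

Take four samples. One unit of surplus is earned if at least one is present, and a second unit if all are present. This valuation is prudent. One agent owns three samples, and another owns the fourth. The table gives the first agent's exact expected payment for each way of registering its data.

| Mechanism | One identity | Two identities | Three identities |
|---|---|---|---|
| MC | $1$ | $2$ | $3$ |
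| SV, $\psi^0$, $\psi^1$ | $1$ | $4/3$ | $3/2$ |
| $\psi^{1/2}$ | $25/16$ | $37/24$ | $3/2$ |

The last row uses $b(L)=\tfrac14,\tfrac12,1,2$ for $|L|=1,2,3,4$. Each additional identity raises the payment under MC and SV, and lowers it under the half-sample mechanism.

## 7. Extensions

### 7.1. Arbitrary Synergy Without Additivity

Dropping symmetry does not enlarge the list in Theorem 4.3. Dropping additivity removes the restriction altogether.

Rank the identities as in Definition 4.1. For a level $q>0$, call a set of identities *winning* if its data have value at least $q$, and *losing* otherwise. An identity $A$ is a *claimant* at level $q$ if both of the following hold.

- **(C1)** Every winning set that omits $A$ remains winning when its members ranked above $A$ are deleted.
- **(C2)** Some losing set of identities ranked below $A$ becomes winning when $A$ is added.

The *lowest-claimant mechanism* pays each identity the total length of the levels at which it is the lowest-ranked claimant.

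**Theorem 7.1.** *The lowest-claimant mechanism is binary, satisfies Axioms 1, 2 and 4, and is truthful on all valuations.*

Its fairness is weaker than that of the earlier mechanisms. Even for a modular valuation, it need not pay each identity the value of its own data. Lemma B.2(a) shows that no efficient binary mechanism that is truthful on all valuations can do so.

### 7.2. Copied Data and Unverifiable Sample Counts

The random ranking trusts sample counts. For concave valuations, marginal contributions can replace them. Allow identities to overlap, and value a set of identities by applying $f$ to the union of their data.

Let $w_A$ be the loss in value when identity $A$ alone is removed. Give the identities independent exponential arrival times with rates $w_A$. Identities with rate zero come last, in uniformly random order. The *MC-weighted mechanism* pays each identity its marginal contribution to its predecessors. For positive weights, it is the dual of the proportional Shapley value of Béal et al. (2018).

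**Theorem 7.2.** *On concave valuations, the MC-weighted mechanism satisfies Axioms 1, 2 and 4, and pays each identity at least $w_A$. An agent with $w_A>0$ cannot gain by submitting any list of subsets of its data, even if they overlap or coincide.*

The positivity condition is necessary for efficient, symmetric rules that see only coalition values. Two perfect substitutes receive one half each, and either obtains two thirds by cloning itself. On concave problems, the conflict between budget balance and replication noted by Agarwal et al. (2019) thus disappears once every agent adds something to the others' data.

## 8. Conclusions

We have identified all domains on which Shapley's axioms are compatible with full participation under a single identity. Binary evaluation serves three classes. A random half-sample adds the fourth, and further information adds none. The same four mechanisms are optimal up to constants when the sign conditions hold only approximately.

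Our analysis treats data provision as costless and assumes that agents train on the subsamples the platform selects. Private provision costs and verification of subsampling remain open. It would also be useful to measure the four interaction parameters in applications, since the smallest of them indicates which mechanism to use.

## Appendix A. Proofs for Section 4.2

### A.1. Proof of Proposition 4.1

The claims for SV are standard. For $\psi^p$, expression (1) is nonnegative and linear in $f$. It vanishes when $A$ is null, because by monotonicity every subset of $A$ is then null. The construction is invariant under relabeling. The payments telescope to $b(S)-b(\emptyset)=f(S)$.

If $L$ is a union of identities, then $b(L)$ is the difference of two values of $F$. Both have rate $p$ outside $L$, and their rates on $L$ are $1$ and $0$. This gives the claims about evaluation. ∎

### A.2. Proof of Theorem 4.2

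Set $\sigma=\sigma_2^-(f)$ if $p=0$, $\sigma=\sigma_2^+(f)$ if $p=1$, and $\sigma=\sigma_3^-(f)$ if $p=1/2$. We first prove two lemmas, valid for every submitted set $S$.

**Lemma A.1.** *For pairwise disjoint $B,C,L\subseteq S$, we have $\Delta_B\Delta_Cb(L)\ge-\sigma$.*

*Proof.* Let $R_0=R\setminus(B\cup C\cup L)$. Expanding the definition of $b$ gives
$$\Delta_B\Delta_Cb(L)=\mathbb E\big[\Delta_{B\setminus R}\Delta_{C\setminus R}f(R\cup L)\big]-\mathbb E\big[\Delta_{B\cap R}\Delta_{C\cap R}f(R_0)\big].\tag{2}$$
For $p=0$, this equals $\Delta_B\Delta_Cf(L)$. For $p=1$, it equals $-\Delta_B\Delta_Cf(R_0)$. The claim follows in both cases.

For $p=1/2$, complementing $R$ inside $B\cup C$ preserves its distribution. Make this change in the first expectation of (2), and write $D=L\cup((B\cup C)\setminus R)$. That expectation becomes $\mathbb E[\Delta_{B\cap R}\Delta_{C\cap R}f(R_0\cup D)]$. Hence
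$$\Delta_B\Delta_Cb(L)=\mathbb E\big[\Delta_{B\cap R}\Delta_{C\cap R}\Delta_Df(R_0)\big]\ge-\sigma_3^-(f),$$
since the four sets in the last expression are pairwise disjoint. ∎

**Lemma A.2.** *Let $A'\subseteq A\subseteq S$ and $L\subseteq S\setminus A$. Put $W=A\setminus A'$, and let $b'$ be the game of Definition 4.2 for the submitted set $S\setminus W$. Then*
$$\Delta_{A'}b'(L)\le\Delta_Ab(L)+\sigma.$$

*Proof.* Use $R\setminus W$ as the random set for $b'$, and let $H=R\setminus(A\cup L)$. Then
$$\Delta_Ab(L)=\mathbb E\big[f(H\cup A\cup L)-f(H)-\Delta_Lf(H\cup(R\cap A))\big].$$
The same formula with $A'$ in place of $A$, and with the same $H$, gives $\Delta_{A'}b'(L)$. With $V=R\cap W$, subtraction yields
$$\Delta_Ab(L)-\Delta_{A'}b'(L)=\mathbb E\big[\Delta_Wf(H\cup A'\cup L)-\Delta_V\Delta_Lf(H\cup(R\cap A'))\big].\tag{3}$$
The first term is nonnegative. For $p=0$, the subtracted term is zero. For $p=1$, it is at most $\sigma_2^+(f)$.

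For $p=1/2$, we have
$$\begin{aligned}\Delta_V\Delta_Lf(H\cup(R\cap A'))&\le\Delta_V\Delta_Lf(H\cup A')+\sigma_3^-(f)\\&\le\Delta_Vf(H\cup A'\cup L)+\sigma_3^-(f)\\&\le\Delta_Wf(H\cup A'\cup L)+\sigma_3^-(f).\end{aligned}$$
The first line bounds the third difference in $V$, $L$ and $A'\setminus R$. The other two use monotonicity and $V\subseteq W$. In every case, (3) is at least $-\sigma$. ∎

*Proof of parts 1, 2 and 4.* Use the same sample labels before and after the deviation, and condition on them. Let $L=L_A$ in the original profile. Number the new identities $B_1,\dots,B_r$ from highest to lowest rank. Let $A'$ be their union, let $B_{>l}=B_{l+1}\cup\dots\cup B_r$, and let $b'$ be as in Lemma A.2.

Let $O_l$ be the union of the other agents' identities ranked below $B_l$. The label of $B_l$ is at least that of $A$, so $O_l\subseteq L$. Applying Lemma A.1 to $b'$, with $B=B_l$ and $C=L\setminus O_l$, bounds the payment to $B_l$:
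$$\Delta_{B_l}b'(B_{>l}\cup O_l)\le\Delta_{B_l}b'(B_{>l}\cup L)+\sigma.$$
The right sides sum to $\Delta_{A'}b'(L)+r\sigma$. By Lemma A.2, this is at most $\Delta_Ab(L)+(r+1)\sigma$. Since $\Delta_Ab(L)$ is the original payment, averaging over the labels proves the bounds.

*Proof of part 3.* Generate SV by independent uniform arrival times. Let $O(t)$ be the data of the other identities that arrive before time $t$. Number the new identities in order of arrival, with times $t_1<\dots<t_r$. Their order is uniformly random and independent of the sorted times and of $O$. Put
$$m_i(t)=\Delta_{B_i}f(B_{<i}\cup O(t)),\qquad B_{<i}=B_1\cup\dots\cup B_{i-1}.$$

The deviation earns $\mathbb E\sum_im_i(t_i)$. Also, $\sum_im_i(t)\le\Delta_Af(O(t))$ for every $t$. A uniformly chosen $t_j$ is uniform on $[0,1]$, so the original payment is at least $\frac1r\mathbb E\sum_{i,j}m_i(t_j)$. The gain is therefore at most
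$$\frac1r\sum_{i<j}\mathbb E\Big[\big(m_j(t_j)-m_j(t_i)\big)-\big(m_i(t_j)-m_i(t_i)\big)\Big].\tag{4}$$

Fix $i<j$ and let $C=O(t_j)\setminus O(t_i)$. The two differences in (4) are
$$\Delta_C\Delta_{B_j}f(B_{<j}\cup O(t_i))\quad\text{and}\quad\Delta_C\Delta_{B_i}f(B_{<i}\cup O(t_i)).$$
Exchanging the identities in positions $i$ and $j$ preserves the distribution and leaves $B_{<i}$ unchanged. We may thus replace $B_i$ by $B_j$ in the expectation of the second expression. With $D=B_i\cup\dots\cup B_{j-1}$, the $(i,j)$ term of the sum becomes
$$\mathbb E\big[\Delta_C\Delta_{B_j}\Delta_Df(B_{<i}\cup O(t_i))\big]\le\sigma_3^+(f).$$
There are $r(r-1)/2$ terms, which proves part 3.

Finally, a deviation with $r=0$ never gains, because payments are nonnegative. The truthfulness claims follow. ∎

## Appendix B. Proofs for Sections 4.3 and 5

**Additional Notation.** For nonempty $V$, let $u_V(T)=\mathbf 1\{V\subseteq T\}$ and $o_V(T)=\mathbf 1\{V\cap T\ne\emptyset\}$. Both are prudent. We omit braces in subscripts.

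Under Axioms 1 and 4, the valuation $\lambda u_z$ pays $\lambda$ to the identity containing $z$ and zero to every other identity. Adding Axiom 3 gives
$$\psi_A(P,f)=f(A)\quad\text{for every modular valuation }f.\tag{5}$$

On $U=\{1,2,3\}$, every valuation has a unique expansion $\sum_{V\ne\emptyset}d_Vu_V$, and $d_U$ is its third difference. For $\{a,b,c\}=U$, define
$$h=o_U+u_U,\qquad g_a=u_a+u_{bc}-u_U,\qquad\bar g_a(T)=|T|-g_a(T).$$
The valuation $h$ takes the values $0,1,1,2$ on sets of sizes $0,1,2,3$. It has $(\sigma_2^+,\sigma_2^-,\sigma_3^+,\sigma_3^-)=(1,1,2,0)$. The valuation $g_a=\max\{u_a,u_{bc}\}$ has parameters $(1,1,0,1)$. Its marginal contributions are at most one, so $\bar g_a$ is also a valuation, with parameters $(1,1,1,0)$.

### B.1. Proof of Theorem 4.3

**Lemma B.1.** *Suppose a domain $\mathcal D$ is contained in none of the concave, convex and imprudent classes. Then it contains every valuation on $\{1,2,3\}$ with $d_U\ge0$. If $\mathcal D$ is also not contained in the prudent class, it contains every valuation on $\{1,2,3\}$.*

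*Proof.* Some member of $\mathcal D$ has a positive second difference in two single samples at a set $C$. Apply (D3) with baseline $C$, keeping these two samples, and then apply (D2). For each pair $V\subset\{1,2,3\}$, we obtain a member of $\mathcal D$ equal to a modular function plus a positive multiple of $u_V$. Failure of convexity gives the same with a negative multiple.

In the same way, failure of imprudence gives a member on $\{1,2,3\}$ with $d_U>0$. Failure of prudence gives one with $d_U<0$.

Given a target valuation, first match its coefficient $d_U$ by a nonnegative multiple of one of these last members. Then correct each pair coefficient by a nonnegative multiple of the member with the required sign. By (D1), the sum lies in $\mathcal D$. It differs from the target by a modular function, so (D4) puts the target in $\mathcal D$. ∎

**Lemma B.2.** *Let $\lambda>0$.*

*(a) Under any efficient binary mechanism that is defined at $\lambda h$ and satisfies (5), some deviation with two identities gains at least $\lambda/3$ at $\lambda h$.*

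*(b) Suppose a mechanism satisfies Axioms 1, 3 and 4 on all valuations on $\{1,2,3\}$. Then at some $\lambda g_a$ or $\lambda\bar g_a$, a deviation with $r\in\{1,2\}$ identities gains at least $r\lambda/18$.*

*Proof.* Replacing $\psi(P,f)$ by $\psi(P,\lambda f)/\lambda$, we may assume $\lambda=1$. Let $x_z(f)$ be the payment to $\{z\}$ when all three samples are separate identities.

(a) By efficiency, some pair $a,b$ has $x_a(h)+x_b(h)\ge4/3$. In the profile $\{\{a,b\},\{c\}\}$, the nonempty coalition values of $h$ are $1,1,2$. The modular valuation $u_a+u_c$ has the same coalition values. A binary mechanism satisfying (5) therefore pays $\{a,b\}$ exactly $1$ at $h$. Splitting gains at least $1/3$.

(b) Choose $a$ with $x_a(u_U)\ge1/3$. Since $g_a+u_U=u_a+u_{bc}$, the axioms give $x_a(g_a)+x_a(u_U)=1$. By efficiency,
$$x_b(g_a)+x_c(g_a)=x_a(u_U)\ge\tfrac13.$$
Name $b$ and $c$ so that $x_c(g_a)\ge1/6$. Let $y(f)$ be the payment to $\{a,b\}$ in the profile $\{\{a,b\},\{c\}\}$.

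At $g_a$, withholding $b$ makes $\{c\}$ null, so $\{a\}$ receives $1$. The gain is $G_1=1-y(g_a)$. At $\bar g_a$, splitting gains
$$G_2=x_a(\bar g_a)+x_b(\bar g_a)-y(\bar g_a).$$
The valuation $g_a+\bar g_a$ is modular. Additivity and (5) give
$$y(g_a)+y(\bar g_a)=2,$$
$$x_a(\bar g_a)+x_b(\bar g_a)=2-x_a(g_a)-x_b(g_a)=1+x_c(g_a).$$
Hence $G_1+G_2=x_c(g_a)\ge1/6$. Either $G_1\ge1/18$ or $G_2\ge2/18$. ∎

*Proof of Theorem 4.3.* Proposition 4.1 and Theorem 4.2 give sufficiency in both parts, since binary mechanisms are also half-sample.

If $\mathcal D$ lies in none of the three classes in (i), Lemma B.1 shows that it contains $h$ and all modular valuations on three samples. Lemma B.2(a) then rules out a fair, truthful, binary mechanism. If $\mathcal D$ lies in none of the four classes, it contains all valuations on three samples, and Lemma B.2(b) applies. Neither argument uses Axiom 2.

It remains to compare the classes. The valuation $h$ lies only in the prudent class, and $g_a$ only in the imprudent class. The valuations $o_U$ and $\min\{|T|,2\}$ are concave, are not convex, and have third differences $1$ and $-1$. The valuations $u_U$ and $\max\{|T|-1,0\}$ are convex, are not concave, and have third differences $1$ and $-1$. So no class contains another. ∎

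### B.2. Proof of Theorem 4.4

For $t=1/2$, use $\psi^{1/2}$. Conversely, let $\psi$ be a fair, truthful, $t$-sample mechanism on the prudent class. Take $U=A\cup\{z\}$ with $|A|=m\ge2$, and fix $y\in A$. Let $\pi(f)$ be the payment to $\{z\}$ in the profile $\{A,\{z\}\}$.

Let $z\in V\subseteq U$ and $\lambda\ge0$, and let $f$ be $\lambda u_V$ or $\lambda o_V$. If $A$ splits into singletons, Axioms 1, 2 and 4 give $\{z\}$ the payment $\lambda/|V|$. This split cannot benefit $A$, and $z$ cannot benefit by leaving. Efficiency therefore gives
$$0\le\pi(f)\le\lambda/|V|.\tag{6}$$
Since $u_{yz}+o_{yz}=u_y+u_z$, equations (5) and (6) imply
$$\pi(\lambda u_{yz})=\pi(\lambda o_{yz})=\lambda/2.\tag{7}$$

Put $\alpha=t-t^m$ and $\beta=(1-t)-(1-t)^m$. Both lie in $[0,1]$. Consider the prudent valuations
$$f_1=\beta u_{yz}+\alpha o_U+\alpha u_y,\qquad f_2=\beta u_U+\alpha o_{yz}+\alpha o_A.$$
Keep the samples of $A$ at rate $s$. When $z$ is absent, $f_1$ and $f_2$ have the same expectation. When $z$ is present, their expectations differ by
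$$\beta(s-s^m)-\alpha\big((1-s)-(1-s)^m\big),$$
which vanishes for $s\in\{0,t,1\}$. The mechanism cannot distinguish the two valuations, so $\pi(f_1)=\pi(f_2)$.

By additivity, Axiom 1 and (7),
$$\beta/2+\pi(\alpha o_U)=\pi(\beta u_U)+\alpha/2.$$
Now (6) gives $|\beta-\alpha|\le2/(m+1)$. Letting $m\to\infty$ yields $t=1/2$. ∎

### B.3. Proof of Theorem 5.1

For each upper bound, choose the mechanism of Theorem 4.2 that corresponds to the smallest relevant parameter, and use $r+1\le2r$ for $r\ge1$.

The lower bounds are trivial when the minimum is zero. Otherwise, $(\mu_3/2)h$ satisfies the bounds $\epsilon$. Lemma B.2(a) gives a gain of at least $\mu_3/6$ with two identities, so $\Gamma_{\rm bin}\ge\mu_3/12$. The valuations $\mu_4g_a$ and $\mu_4\bar g_a$ also satisfy the bounds, so Lemma B.2(b) gives $\Gamma\ge\mu_4/18$. ∎

### B.4. Proof of Corollary 5.2

Fix the labels. Let $H$ and $H_l$ be the other agents' data ranked above $A$ and above $B_l$, respectively, so that $H\subseteq H_l$. Number the $B_l$ by rank, and let $A'$ be their union. Under $\psi^1$, the deviation earns
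$$\sum_l\Delta_{B_l}f(H_l\cup B_{<l})\le\Delta_{A'}f(H)\le\Delta_Af(H),$$
and the last quantity is the truthful payment.

The second inequality is strict if $A'\ne A$. Hence every best response submits all data, and in equilibrium each agent faces at least one other identity. If $r\ge2$, another identity then ranks between $B_1$ and $B_2$ with positive probability. On that event, strict concavity makes the first inequality strict. ∎

## Appendix C. Proofs for Section 7

### C.1. Proof of Theorem 7.1

The mechanism is binary and symmetric by construction. A null identity fails (C2) at every level.

There is no claimant when $q>f(S)$. For $0<q\le f(S)$, let $A$ be the highest-ranked identity that belongs to some minimal winning set. Every winning set that omits $A$ contains a minimal winning set ranked entirely below $A$, so (C1) holds. Removing $A$ from a minimal winning set that contains it gives (C2). Thus each such level is assigned to exactly one identity, and the mechanism is efficient.

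For truthfulness, fix the labels and a level $q$. Suppose that after $A$ deviates, one of its new identities $B$ is the lowest claimant. We show that $A$ was the lowest claimant before the deviation. Recall that every other agent's identity ranked above $A$ also ranks above $B$.

**Step 1: $A$ was a claimant.** An original winning set that omits $A$ is also a winning set in the new profile, and it omits $B$. By (C1) for $B$, it stays winning after its members above $B$ are deleted. It therefore stays winning when only its members above $A$ are deleted. This is (C1) for $A$.

Take the losing set given by (C2) for $B$, and remove from it all identities created by the deviation. The remaining set is losing and ranks below $A$. Adding $A$ makes it winning, because $A$ contains $B$ and all the removed data. This is (C2) for $A$.

**Step 2: No claimant ranked below $A$.** Suppose $J$ was such a claimant, and let $I$ be the losing set given by (C2) for $J$. Then $A\notin I$, so $I$ also witnesses (C2) for $J$ after the deviation.

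Condition (C1) for $J$ survives as well. Take a winning set in the new profile that omits $J$, and replace any identities created by the deviation with $A$. The result is winning in the original profile. By (C1) for $J$, its members below $J$ form a winning set. These members exclude $A$, so they all belong to the set we started with.

Thus $J$ remains a claimant, and $B$ must rank below $J$. The winning set $I\cup\{J\}$ omits $B$. By (C1) for $B$, deleting its members above $B$ leaves a winning set. This deletes $J$, so a subset of the losing set $I$ is winning, a contradiction.

Every level won after the deviation was therefore won before it. Integrating over $q$ and averaging over the labels proves truthfulness. ∎

### C.2. Proof of Theorem 7.2

Axioms 1, 2 and 4 follow from the random-order form. For a concave valuation,
$$f(X\cup B)-f(X)\ge f(Y\cup B)-f(Y)\quad\text{for all }B\text{ and all }X\subseteq Y.\tag{8}$$
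In particular, every payment is at least $w_A$, and leaving does not pay.

Let $A$ submit $B_1,\dots,B_r$ with $r\ge1$, and write $w'$ for the new weights. Let $O$ be the union of the other identities. By (8),
$$\sum_lw'_{B_l}\le\sum_l\big[f(O\cup B_1\cup\dots\cup B_l)-f(O\cup B_1\cup\dots\cup B_{l-1})\big]\le w_A.$$
For every other identity $J$, (8) gives $w'_J\ge w_J$, since the agent's total data have not grown.

The first of the new identities arrives at an exponential time with rate $\sum_lw'_{B_l}$, where rate zero means time $\infty$. We can therefore couple the two profiles so that this time is no earlier than the original arrival time of $A$, while every other identity arrives no later than before. The original arrival time of $A$ is finite because $w_A>0$.

Let $H$ be the data that originally precede $A$. Under the coupling, $H$ precedes every $B_l$. Apply (8) to the new identities in their order of arrival and telescope. Their total payment is at most
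$$f(H\cup B_1\cup\dots\cup B_r)-f(H)\le f(H\cup A)-f(H),$$
which is the truthful payment. ∎
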